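# Identification under Gain-Dependent Misclassification in Difference-in-Differences Models with Independent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-period difference-in-differences (DID) design when misclassification of the treatment may depend on each unit's own treatment effect. Denteh and Kédagni (2022) show that the DID estimand can then have the wrong sign. We strengthen parallel trends: the change in the untreated outcome (the shock) is independent of the realized effect and the recorded treatment. We take treated units to have nonzero effects, and use no instrument, second measurement, or known error rate. First, suppose that effects have thin tails and that zero is the most frequent realized effect among recorded controls. A single rule then recovers the average treatment effect on the treated (ATT), the distribution of effects, and the misclassification mechanism. It does so for every shock distribution, every mechanism whose two error rates do not sum to one, and all but countably many values of the treated share. Second, suppose instead that effects share an unknown sign and that the shock's characteristic function is nonzero on a dense set. The sign is then identified whenever the recorded arms differ in distribution and fewer than half of the recorded controls are treated. One half is sharp. If misclassification also follows a threshold in the size of the effect, the ATT is identified without tail conditions or exceptions. Finally, given an upper bound below one half on the treated share of recorded controls, we construct a finite-sample test of the sign. It is minimax optimal up to a logarithmic factor over standard smoothness classes of shocks.

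**Keywords:** Difference-in-differences, differential misclassification, sign reversal, blind deconvolution, minimax testing.

**JEL subject classification:** C12, C14, C21, C23.

## 1. Introduction

A difference-in-differences (DID) study needs to know who was treated. In practice, treatment status is often self-reported or inferred from a proxy, and the units recorded incorrectly need not be typical. Those who gain most from a program may, for example, be the most reluctant to report it.

Denteh and Kédagni (2022) show what such errors do. Even if parallel trends holds in the recorded treatment, the DID estimand places a negative weight on the effects of the misclassified treated units, so its sign can be wrong. They bound the average treatment effect on the treated (ATT) in two situations. In one, errors are unrelated to potential outcomes and their extent is bounded by a known number. In the other, several data sources are available. This leaves open the situation that motivates their warning: one data set, unknown error rates, and errors that depend on gains.

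In this paper, we show that the treatment effect can be recovered in that situation under a stronger form of parallel trends. We require the change in the untreated outcome, which we call the shock, to be independent of the realized effect and the recorded treatment. The outcome changes in the two recorded arms are then two effect distributions blurred by the same unknown noise. DID compares only their means. We compare the full distributions, and use the fact that untreated units, and by convention only those, have a realized effect of zero.

We make four contributions. First, we obtain generic point identification with no restriction on how errors depend on gains (Theorem 1). Effects may have both signs. They must have thin tails, and zero must be the largest atom of the realized effect among recorded controls. For every mechanism whose error rates do not sum to one, a single rule returns the ATT and the mechanism itself, outside a countable set of values of the treated share. Under nondifferential misclassification that set is empty.

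Second, we show that sign reversal can be detected (Theorem 2). Suppose that effects share a sign, the shock's characteristic function is nonzero on a dense set, and most recorded controls are untreated. If the two arms differ in distribution, the sign is identified. No tail condition is needed and there are no exceptional cases.

Third, under the conditions of Theorem 2, we identify the ATT itself under Roy-type misclassification (Theorem 3). This covers threshold rules in the size of the effect and, when false positives occur, every deterministic function of the effect. Examples show that the exceptional set, the tail condition, the threshold one half, and the independence of effects and shocks cannot be dropped from the results that use them (Proposition 1).

Finally, given a bound $\lambda<1/2$ on the treated share of recorded controls, we construct a confidence set that is valid in finite samples. For one-signed effects and standard smoothness classes of shocks, it determines the sign at the minimax rate up to a logarithmic factor, without knowledge of the smoothness (Theorem 4). For bounded effects in the generic case it also yields a consistent estimator of the effect distributions. We do not establish a rate for estimating the magnitude of the ATT.

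This paper relates to three literatures. The first concerns misclassified treatments. In DID designs, Negi and Negi (2022) correct one-sided errors with a parametric model and an exclusion restriction, and Augustin, Gutknecht and Liu (2025) treat errors confined to the period before recorded adoption. Elsewhere, point identification usually rests on instruments or repeated measurements (Mahajan 2006; Lewbel 2007; Egami and Shin 2026). Chen, Hu and Lewbel (2008, 2009) need no such information. They assume nondifferential errors and a regression error that has zero third moment or is independent of the true regressor. We allow differential errors and skewed, heterogeneous effects.

The second concerns deconvolution. Heckman, Smith and Clements (1997), Bonhomme and Sauder (2011), and Arellano and Bonhomme (2012) use independence restrictions to recover distributional effects of a correctly observed treatment. Equation (2.3) below is the cross-relation of blind channel identification, where the absence of common zeros is a classical condition (Xu, Liu, Tong and Kailath 1995). The closest result is Theorem 1 of Gassiat, Le Corff and Lehéricy (2022) on deconvolution with unknown noise. It essentially gives our Theorem 1(i), up to translation, when tails are lighter than Gaussian, and we borrow its use of Hadamard factorization. The atom at zero lets us cover Gaussian and some heavier tails, and we prove that the condition on zeros holds generically for every informative mechanism. Theorems 2–4 use different arguments and need neither thin tails nor a condition on common zeros.

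The third concerns mean-shift and one-sided contamination (Carpentier, Delattre, Roquain and Verzelen 2021; Kotekal and Gao 2024; Diakonikolas, Iakovidis, Kane and Liu 2026). There the noise law is known, at least up to location and scale. Our Gaussian rate has the same form as that of Kotekal and Gao, and our lower bound also matches characteristic functions on an interval, but our noise law is unknown.

Section 2 sets out the model and the generic identification result. Section 3 treats one-signed effects, Section 4 inference, and Section 5 an illustration. Section 6 concludes. The Appendix contains all proofs.

## 2. Analytical Framework

We use the model of Denteh and Kédagni (2022):

$$
Y_t=Y_t(1)D^*+Y_t(0)(1-D^*),\qquad D=D^*(1-\varepsilon)+(1-D^*)\varepsilon,\qquad t\in\{0,1\}. \tag{2.1}
$$

Here $D^*$ is the true treatment, $D$ is the recorded treatment, and $\varepsilon$ indicates an error. Only $(Y_0,Y_1,D)$ is observed. There is no anticipation, so $Y_0(1)=Y_0(0)$. Both $\mathbb P(D=1)$ and $p\equiv\mathbb P(D^*=1)$ lie in $(0,1)$. The error rates are $e_0\equiv\mathbb P(D=1\mid D^*=0)$ and $e_1\equiv\mathbb P(D=0\mid D^*=1)$.

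Define the effect $\tau\equiv Y_1(1)-Y_1(0)$, the realized effect $X\equiv D^*\tau$, and the shock $U\equiv Y_1(0)-Y_0(0)$. Then $Y_1-Y_0=U+X$. Throughout, $U$ and $X$ are integrable and $\mathbb P(\tau=0\mid D^*=1)=0$. Thus $D^*=\mathbf 1\{X\neq0\}$ and

$$ATT\equiv\mathbb E[\tau\mid D^*=1]=\mathbb E[X]/\mathbb P(X\ne0).$$

If some treated units have exactly zero effect, the results apply with those units counted as untreated.

**Assumption 1** (Independent shocks). $U$ is independent of $(X,D)$.

Assumption 1 holds in the fixed-effects model $Y_t(0)=A+\gamma_t+u_t$ when $(u_0,u_1)$ is independent of $(\tau,D^*,D)$. The $u_t$ may be serially correlated and nonstationary. Treatment and misclassification may depend on $(A,\tau)$ in any way. The assumption is stronger than parallel trends in means, and it rules out errors or effects that respond to the shock.

The distributional form of parallel trends requires that $U$ be independent of $D$ (Callaway and Li 2019). In the spirit of Ghanem, Sant'Anna and Wüthrich (2022), one can ask when this holds regardless of the unknown error mechanism. The answer is our assumption.

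**Lemma 1.** *Let $D_q\equiv D^*\mathbf 1\{\tau\le q\}$ be the record obtained when treated units with gains above $q$ are missed. Then $U$ is independent of $D_q$ for every $q$ if and only if $U$ is independent of $X$. In that case Assumption 1 holds for every record $D$ that is independent of $U$ given $X$.*

Let $F_d$ and $\mu_d$ be the laws of $Y_1-Y_0$ and of $X$ given $D=d$, and let $G$ be the law of $U$. We call $(G,\mu_0,\mu_1)$ a *structure*. Together with the observed $\mathbb P(D=1)$, it determines the ATT, the distribution of effects on the treated, the error rates, and $\mathbb P(\varepsilon=1\mid D^*=1,\tau)$. Assumption 1 gives

$$F_0=G*\mu_0,\qquad F_1=G*\mu_1. \tag{2.2}$$

The DID estimand $\theta_{DID}$ is the mean of $\mu_1$ minus the mean of $\mu_0$. Eliminating $G$ from (2.2) gives a restriction that is linear in the unknowns:

$$F_1*\mu_0=F_0*\mu_1. \tag{2.3}$$

For a finite signed measure $\sigma$, write $\hat\sigma(z)=\int e^{izy}\sigma(dy)$, let $\|\sigma\|$ be its total variation norm, and set $\|\sigma\|_K=\sup_y|\sigma((-\infty,y])|$. The point mass at $y$ is $\delta_y$.

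### 2.1. The ATT under Arbitrary Dependence on Gains

**Assumption 2** (Thin-tailed effects). $\mathbb E\exp(|X|^{1+c})<\infty$ for some $c>0$.

Assumption 2 allows bounded and normal effects. It places no restriction on the tails of the shock.

**Assumption 3** (Largest atom). $\mu_0(\{0\})>\mu_0(\{y\})$ for every $y\ne0$.

Assumption 3 holds if most recorded controls are untreated. If effects are continuously distributed, it holds as soon as some recorded controls are untreated.

Under Assumption 2, $\hat\mu_0$ and $\hat\mu_1$ are entire functions. Call the structure *regular* if they have no common zero in $\mathbb C$.

**Theorem 1.** *Consider structures satisfying Assumptions 1–3.*

*(i) Two regular structures with the same $(F_0,F_1)$ are equal.*

*(ii) Fix any law of $(\tau,D)$ given $D^*=1$ and any $e_0$, with $e_0+e_1\ne1$. There is a countable set, not depending on $G$, such that the structure is regular for every treated share $p$ outside it.*

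*(iii) If a structure is regular and its shock is normal, then no other structure, regular or not, has the same $(F_0,F_1)$.*

By (i) and (ii), the rule "report the regular structure that fits the data" is well defined, and it is correct for all but countably many $p$. The mechanism need not be generic, and the error rates need not be small. The condition $e_0+e_1\neq1$ is weaker than the monotonicity condition of Hausman, Abrevaya and Scott-Morton (1998).

For general shocks, a regular structure can fit the same data as an irregular one (Proposition 1(a)), so identification is generic. Part (iii) shows that this cannot happen with normal shocks, even if the researcher does not know that they are normal.

### 2.2. The ATT under Nondifferential Misclassification

**Corollary 1.** *Suppose that Assumptions 1–3 hold, that $e_0+e_1\ne1$, and that $\varepsilon$ is independent of $\tau$ given $D^*=1$. Then the structure is regular for every $p$. Hence the ATT and both error rates are point identified in this class.*

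Under these conditions, the sensitivity parameter in the bounds of Denteh and Kédagni can be replaced by error rates that the data determine.

## 3. Identifying the Treatment Effect without Tail Conditions

We now drop Assumption 2 and regularity. We consider the setting in which sign reversal is most troubling: every treated unit is affected in the same direction, yet DID may point the other way.

### 3.1. The Sign of the Effect

**Assumption 4** (One-signed effects). Either $X\ge0$ almost surely or $X\le0$ almost surely.

**Assumption 5** (Nonvanishing transform). The set $\{t\in\mathbb R:\hat G(t)\ne0\}$ is dense.

**Assumption 6** (Majority of controls untreated). $\mathbb P(\varepsilon=1\mid D=0)<1/2$.

The researcher does not know which case of Assumption 4 holds. Assumption 5 is satisfied by infinitely divisible shocks and by shocks with $\mathbb E e^{c|U|}<\infty$ for some $c>0$. Assumption 6 does not restrict the share of the recorded treated arm that is untreated.

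**Theorem 2.** *Under Assumptions 1, 5 and 6, exactly one finite signed measure $\kappa$ satisfies $F_1=F_0*\kappa$. If Assumption 4 also holds and $F_0\ne F_1$, then*

$$ATT>0\iff\kappa\text{ is concentrated on }[0,\infty),\qquad ATT<0\iff\kappa\text{ is concentrated on }(-\infty,0].$$

The mean of $\kappa$ is $\theta_{DID}$. Misclassification can give $\kappa$ negative mass and so reverse its mean, but it cannot move its support across zero. The theorem also makes Assumption 4 refutable, since it fails if $\kappa$ is nonzero on both open half-lines.

### 3.2. Roy Selection Misclassification

**Assumption 7** (Generalized Roy misclassification). Some recorded controls are untreated. There is an unknown Borel set $\mathcal A$ such that $\varepsilon=\mathbf 1\{\tau\in\mathcal A\}$ for treated units. If $e_0=0$, then $\mathcal A=\{y:|y|>q\}$ for some unknown $q>0$.

Denteh and Kédagni generate sign reversals with the rule $\varepsilon=\mathbf 1\{\tau>q\}$. When there are false positives, Assumption 7 allows any deterministic rule in the gain.

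**Theorem 3.** *Two structures that satisfy Assumptions 1, 4, 5 and 7, have effects of the same sign, and have the same $(F_0,F_1)$ are equal. Consequently, under Assumptions 1 and 4–7, the structure and the ATT are point identified.*

### 3.3. The Role of the Assumptions

**Proposition 1.**

*(a) Two structures satisfying Assumptions 1–6, each with $e_0+e_1<1$, can generate the same data and have different ATTs.*

*(b) If Assumption 2 is relaxed to allow exponentially distributed effects, no measurable rule returns the ATT for every shock law, every effect law and mechanism with $e_0+e_1<1$, and all but countably many $p$. This remains true under nondifferential misclassification.*

*(c) The sign is not identified under Assumptions 1, 4 and 5 with $F_0\neq F_1$ if Assumption 6 is relaxed to $\mathbb P(\varepsilon=1\mid D=0)\le1/2$.*

*(d) Suppose Assumption 1 is relaxed to independence of $U$ and $(D^*,D)$. For every $\lambda\in(0,1/2)$, the sign is not identified under Assumptions 4 and 5 with $F_0\ne F_1$ and $\mathbb P(\varepsilon=1\mid D=0)\le\lambda$.*

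## 4. Inference

Suppose that we observe independent random samples of sizes $n_0$ and $n_1$ from $F_0$ and $F_1$. Let $\mathbb F_0,\mathbb F_1$ be the empirical laws and $n=\min(n_0,n_1)\ge3$. The researcher supplies a bound $\lambda<1/2$ on $\mathbb P(\varepsilon=1\mid D=0)$. For probability measures $P$ and $Q$, define

$$\rho(P,Q)=\sup_{I\text{ an interval}}\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|.$$

Let $\eta_d$ be the $1-\alpha/2$ quantile of the distance $\rho$ between the uniform law and the empirical law of $n_d$ uniform draws. Set $\eta=\eta_0+\eta_1$. The sample version of (2.3) is the following convex set of pairs of probability measures:

$$\mathcal C=\big\{(\nu_0,\nu_1):\ \nu_0(\{0\})\ge1-\lambda,\ \ \rho(\mathbb F_1*\nu_0,\ \mathbb F_0*\nu_1)\le\eta\big\}.$$

### 4.1. Testing the Sign

The test reports "positive" if $\mathcal C$ contains a pair concentrated on $[0,\infty)$ and none concentrated on $(-\infty,0]$. It reports "negative" in the opposite case, and otherwise abstains.

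To describe its power we use the two usual types of smoothness (Fan 1991). Let $w(t)=(1+|t|)^\beta$ with $\beta>3/2$, or let $w(t)=e^{t^2}$. Write $G\in\mathcal G(w,B)$ if $G$ has a density of total variation at most $B$ and, for some $y_0$, the function $\phi(t)=e^{-ity_0}\hat G(t)$ is nonzero, twice continuously differentiable, and satisfies

$$|(1/\phi)^{(j)}(t)|\le B\,w(t)(1+|t|)^{-j},\qquad j=0,1,2.$$

The first case with $\beta=2$ includes Laplace shocks. The second includes standard normal shocks. Let $\mathcal M$ be the set of structures that satisfy Assumptions 1 and 4, $G\in\mathcal G(w,B)$, and $\mathbb P(\varepsilon=1\mid D=0)\le\lambda$. Define

$$
r(n)=\frac1{\sqrt n}+\frac{\lambda}{L(n)},\qquad 
L(n)=\begin{cases}(1+n\lambda^2)^{1/(2\beta-1)}&\text{if }w(t)=(1+|t|)^\beta,\\[2pt] \sqrt{\log(e+n\lambda^2)}&\text{if }w(t)=e^{t^2}.\end{cases}
$$

**Theorem 4.** *Let $\alpha\in(0,1)$ and $0<\lambda\le\bar\lambda<1/2$.*

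*(i) If Assumption 1 holds and $\mathbb P(\varepsilon=1\mid D=0)\le\lambda$, then $(\mu_0,\mu_1)\in\mathcal C$ with probability at least $1-\alpha$. Under Assumption 4, the test therefore reports the wrong sign with probability at most $\alpha$.*

*(ii) There is a constant $C=C(w,B,\bar\lambda,\alpha)$ such that the test reports the correct sign with probability at least $1-\alpha$ at every structure in $\mathcal M$ with $\|F_1-F_0\|_K\ge C\,r(n/\log n)$.*

*(iii) There are constants $B_0,c>0$, depending only on $w$, such that the following holds when $B\ge B_0$ and $n_0=n_1=n$. If a rule reports the wrong sign with probability at most $\alpha$ throughout $\mathcal M$, then it reports the correct sign with probability at most $\alpha+1/4$ at some structure in $\mathcal M$ with $\|F_1-F_0\|_K\ge c\,r(n)$.*

For Laplace-type shocks, $r(n)$ is of order $n^{-1/2}+(\lambda/n)^{1/3}$. For normal-type shocks and fixed $\lambda$, it decreases only logarithmically, and no procedure can do better. Without independence of effects and shocks, the example behind Proposition 1(d) has a distance of order $\lambda$ that cannot be signed at any sample size.

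### 4.2. Estimating the Effect Distributions

The *width* of a measure is the length of the smallest closed interval containing its support. For bounded effects, the regular structure is the narrowest solution of (2.3). This suggests an estimator that does not require a known bound on effects.

**Proposition 2.** *Suppose that Assumption 1 holds, $X$ is bounded, the structure is regular, and $\mathbb P(\varepsilon=1\mid D=0)\le\lambda<1/2$. Take $\alpha=1/n$, and choose $(\nu_0,\nu_1)\in\mathcal C$ to minimize the width of $\nu_0+\nu_1$ up to $1/n$. Then $\nu_d$ converges weakly to $\mu_d$ in probability, for $d=0,1$.*

Combined with the sample share of recorded treated units, this consistently estimates $\mathbb E[X]$. It also consistently estimates $\mathbb E[X\mid |X|>h]$ for every $h>0$ with $\mathbb P(|X|=h)=0<\mathbb P(|X|>h)$. The latter equals the ATT when all effects exceed $h$ in size.

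## 5. Numerical Illustration

Suppose that half of the population is treated. Four fifths of the treated gain 1 and are recorded correctly. The rest gain 10 and are recorded as controls. One fifth of the untreated are recorded as treated. Then

$$\mu_1=0.2\,\delta_0+0.8\,\delta_1,\qquad\mu_0=0.8\,\delta_0+0.2\,\delta_{10}.$$

The ATT is $2.8$, but $\theta_{DID}=-1.2$. A researcher who knew the error rates and corrected for attenuation would report $-2$.

For any shock law satisfying Assumption 5, the observed distributions give

$$\kappa=\tfrac14\delta_0+\delta_1-\tfrac1{16}\delta_{10}-\tfrac14\delta_{11}+\tfrac1{64}\delta_{20}+\cdots.$$

This measure is concentrated on $[0,\infty)$, so Theorem 2 shows that the effect is positive. It factors as $\frac14(\delta_0+4\delta_1)*(\delta_0+\frac14\delta_{10})^{-1}$, and by Theorem 3 no other Roy structure fits. Normalizing the two factors returns $\mu_1$, $\mu_0$, and $ATT=2.8$.

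Theorem 1 gives the same answer. The zeros of $\hat\mu_1$ have $|e^{iz}|=1/4$ and those of $\hat\mu_0$ have $|e^{iz}|=4^{1/10}$, so the structure is regular.

## 6. Conclusion

When shocks are independent of realized effects and recorded treatment, the distributions of outcome changes retain much of the information that gain-dependent misclassification removes from their means. Under Assumptions 2 and 3, they generically identify the ATT and the error mechanism. Under Assumptions 4–6, they identify the sign whenever the arms differ, and they identify the ATT under Roy misclassification. Extracting this information can require large samples when shocks are very smooth. Optimal rates for the magnitude of the ATT remain open.

## Appendix A. Proofs of the Identification Results

We use two facts repeatedly. First, if $(G,\mu_0,\mu_1)$ and $(G^\circ,\nu_0,\nu_1)$ have the same $(F_0,F_1)$, then $F_1*\nu_0=F_0*\nu_1$. Hence

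$$\hat G\cdot(\hat\mu_1\hat\nu_0-\hat\mu_0\hat\nu_1)=0\quad\text{on }\mathbb R. \tag{A.1}$$

Second, let $\mu=a\delta_0+R$ be a probability measure with $a=\mu(\{0\})>1/2$. It has the convolution inverse $\mu^{-1}=a^{-1}\sum_{j\ge0}(-R/a)^{*j}$, and

$$\|\mu^{-1}\|\le\frac1{2a-1},\qquad\|\mu^{-1}-\delta_0\|\le\frac{2(1-a)}{2a-1}. \tag{A.2}$$

If $\mu$ is concentrated on $[0,\infty)$ or on $(-\infty,0]$, so is $\mu^{-1}$.

In all counterexamples we take $Y_0$ independent of $(U,X,D)$ and hold its law and $\mathbb P(D=1)$ fixed. Equality of $(F_0,F_1)$ then gives equality of the observed laws.

### A.1. Proof of Lemma 1

The events $\{D_q=1\}=\{X\le q,\ X\ne0\}$ form a $\pi$-system that generates $\sigma(X)$. This gives the equivalence. If $U$ is also independent of $D$ given $X$, then its law given $(X,D)$ equals its law given $X$, which is $G$. ∎

### A.2. Proof of Theorem 1

*Part (i).* Since $|zy|\le|y|^{1+c}+|z|^{1+1/c}$, all four transforms $\hat\mu_d,\hat\nu_d$ are entire of finite order. Because $\hat G\ne0$ near zero, (A.1) and the identity theorem give

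$$\hat\mu_1\hat\nu_0=\hat\mu_0\hat\nu_1\quad\text{on }\mathbb C. \tag{A.3}$$

If $\hat\mu_0$ vanishes to order $j$ at $z$, then $\hat\mu_1(z)\ne0$, so $\hat\nu_0$ vanishes there to order at least $j$. By symmetry, $\hat\mu_0$ and $\hat\nu_0$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, two entire functions of finite order with the same zeros differ by the exponential of a polynomial. With (A.3), this gives

$$\hat\nu_d=e^{\pi}\hat\mu_d,\qquad d=0,1,$$

for a polynomial $\pi$ with $\pi(0)=0$. On the real line write $\pi=\pi_1+i\pi_2$, with $\pi_1,\pi_2$ real polynomials.

For any probability measure $\sigma$,

$$\sigma(\{0\})=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\hat\sigma(t)\,dt. \tag{A.4}$$

The polynomial $\pi_1$ is even, because $|\hat\mu_0|$ and $|\hat\nu_0|$ are even. If it were nonconstant, one of $\hat\mu_0,\hat\nu_0$ would tend to zero as $|t|\to\infty$. By (A.4), that measure would have no atom at zero, contrary to Assumption 3. So $\pi_1=0$.

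Suppose $\pi_2$ has degree at least two. For each $y$, the derivative of $\pi_2(t)+ty$ is monotone and diverges on both tails. Integration by parts then shows that $\int_{-T}^Te^{i(\pi_2(t)+ty)}dt$ is bounded in $T$. By Fubini's theorem and dominated convergence,

$$\nu_0(\{0\})=\lim_{T\to\infty}\int\Big[\frac1{2T}\int_{-T}^Te^{i(\pi_2(t)+ty)}dt\Big]\mu_0(dy)=0,$$

which is again a contradiction.

Hence $\pi(z)=isz$ for a real $s$, and $\nu_d=\mu_d*\delta_s$. Both $\mu_0$ and $\nu_0$ have their unique largest atom at zero, so $s=0$. Finally, $\hat G=\hat F_0/\hat\mu_0$ outside a discrete set, which determines $G$.

*Part (ii).* Let $H_d(\cdot)=\mathbb P(\tau\in\cdot\,,D=d\mid D^*=1)$. Then

$$\mathbb P(D=1)\,\hat\mu_1=(1-p)e_0+p\hat H_1,\qquad\mathbb P(D=0)\,\hat\mu_0=(1-p)(1-e_0)+p\hat H_0.$$

A common zero $z$ must therefore satisfy

$$(1-e_0)\hat H_1(z)-e_0\hat H_0(z)=0,\qquad\hat H_0(z)+\hat H_1(z)=-\frac{1-p}{p}.$$

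The left side of the first equation is entire, does not involve $p$, and equals $1-e_0-e_1\ne0$ at $z=0$. It has countably many zeros. Each of them satisfies the second equation for at most one $p$.

*Part (iii).* Let $(G^\circ,\nu_0,\nu_1)$ have the same $(F_0,F_1)$. Equation (A.3) still holds. Since $\hat\mu_0$ and $\hat\mu_1$ have no common zero, $\psi=\hat\nu_0/\hat\mu_0=\hat\nu_1/\hat\mu_1$ is entire.

The law $F_0=G^\circ*\nu_0$ has all exponential moments, so $G^\circ$ does too by Tonelli's theorem. Thus $\hat G^\circ$ is entire and $\hat G=\psi\hat G^\circ$ on $\mathbb C$. The normal transform has no zeros, so $\psi$ has none. The second structure is therefore regular, and (i) applies. ∎

### A.3. Proof of Corollary 1

Let $p_d=\mathbb P(D^*=1\mid D=d)$ and let $H$ be the law of $\tau$ given $D^*=1$. Then $\hat\mu_d=1-p_d+p_d\hat H$, so $p_1\hat\mu_0-p_0\hat\mu_1=p_1-p_0$ on $\mathbb C$. This constant is nonzero because $\mathrm{Cov}(D,D^*)=p(1-p)(1-e_0-e_1)\ne0$. Hence there is no common zero. ∎

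### A.4. Proof of Theorem 2

By Assumption 6 and (A.2), $\kappa=\mu_1*\mu_0^{-1}$ is a finite signed measure, and $F_0*\kappa=F_1$. It is the only such measure, because $\hat F_0=\hat G\hat\mu_0$ is nonzero on a dense set.

If $X\ge0$, then $\kappa$ is concentrated on $[0,\infty)$. If $X\le0$, it is concentrated on $(-\infty,0]$. Since $\kappa$ has total mass one, it can be concentrated on both only if $\kappa=\delta_0$. That would give $F_1=F_0$. ∎

### A.5. Proof of Theorem 3

By reflection, assume that both structures have positive effects. Assumption 5 and (A.1) give $\mu_1*\nu_0=\mu_0*\nu_1$. Let $a_d=\mu_d(\{0\})$ and $b_d=\nu_d(\{0\})$. Comparing masses at zero gives $a_1b_0=a_0b_1$. Since $a_0,b_0>0$, either both structures have false positives or neither does.

*Case 1: $a_1,b_1>0$.* Write $\mu_d=a_d(\delta_0+P_d)$ and $\nu_d=b_d(\delta_0+Q_d)$, where $P_d,Q_d$ are finite measures on $(0,\infty)$. Then $(\delta_0+P_1)*(\delta_0+Q_0)=(\delta_0+P_0)*(\delta_0+Q_1)$. Rearranging,

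$$(P_1-P_0)-(Q_1-Q_0)=P_0*(Q_1-P_1)+P_1*(P_0-Q_0). \tag{A.5}$$

By Assumption 7, $P_0$ and $P_1$ are mutually singular, and so are $Q_0$ and $Q_1$. Apply the identity $|x-y|=|x^+-y^+|+|x^--y^-|$ to densities with respect to a dominating measure. It shows that the left side of (A.5) has variation measure $|P_1-Q_1|+|P_0-Q_0|$.

The norm $\|\sigma\|_s=\int e^{-sy}|\sigma|(dy)$ is submultiplicative under convolution. With $\Lambda_s=\|P_1-Q_1\|_s+\|P_0-Q_0\|_s$, equation (A.5) gives

$$\Lambda_s\le\max(\|P_0\|_s,\|P_1\|_s)\,\Lambda_s.$$

The maximum tends to zero as $s\to\infty$, so $\Lambda_s=0$ for large $s$. Thus $P_d=Q_d$, and $a_d=(1+\|P_d\|)^{-1}=b_d$.

*Case 2: $a_1=b_1=0$.* Label the structures so that their thresholds satisfy $q\le q^\circ$. Write $\mu_1=a_0P$ and $\mu_0=a_0(\delta_0+R)$, where $P$ is concentrated on $(0,q]$ and $R$ on $(q,\infty)$. Define $P^\circ,R^\circ$ in the same way from $\nu_1,\nu_0$. Then

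$$P+P*R^\circ=P^\circ+P^\circ*R.$$

Restricting to $[0,q^\circ]$ gives $P\ge P^\circ$, so $P^\circ$ is concentrated on $(0,q]$. Restricting to $[0,q]$ then gives $P=P^\circ$, and total masses give $a_0=b_0$. Now $P*R^\circ=P*R$. The Laplace transform of $P$ is positive, so $R=R^\circ$.

In both cases $\mu_d=\nu_d$. It remains to determine $G$. The function $\hat\mu_0$ is continuous on the closed upper half-plane, analytic inside, and not identically zero. By the reflection principle it cannot vanish on a real interval. So $\hat G=\hat F_0/\hat\mu_0$ on a dense set.

For the last claim, note that the restrictions of $\mu_0$ and $\mu_1$ to $\mathbb R\setminus\{0\}$ are mutually singular and not both zero. Hence $\mu_0\ne\mu_1$, and $F_0\ne F_1$ by Assumption 5. Theorem 2 then determines the sign. ∎

### A.6. Proof of Proposition 1

*(a)* Let $\sigma=\frac23\delta_0+\frac13\delta_1$ and $\mathbb P(D=1)=1/2$. The structures $(\sigma,\delta_0,\delta_1)$ and $(\delta_0,\sigma,\sigma*\delta_1)$ satisfy the assumptions and have the same $(F_0,F_1)$. Their ATTs are $1$ and $5/4$. The first is regular and the second is not.

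*(b)* Let effects be exponential with mean $m\in(0,1)$, let errors be nondifferential, and let $G$ have density $\frac12e^{-|y|}(1-m\,\mathrm{sgn}\,y)$. With $p_d=\mathbb P(D^*=1\mid D=d)$ and $c_d=(1-p_d)m$,

$$\hat G(t)=\frac{1-imt}{1+t^2},\qquad\hat\mu_d(t)=\frac{1-ic_dt}{1-imt},\qquad\hat F_d(t)=\frac{1-ic_dt}{1+t^2}.$$

On the open set of $(m,p,e_0,e_1)\in(0,1)^4$ with $e_0+e_1<1$, the quantities $(m,\mathbb P(D=1),c_0,c_1)$ form a smooth system of coordinates. The data depend only on the last three, and $ATT=m$. Any rule is therefore correct for at most one $m$ given the other three coordinates. By Fubini's theorem, a measurable rule is correct only on a null set. If it were correct for all but countably many $p$ at each $(m,e_0,e_1)$, it would be correct almost everywhere.

*(c)* Take any $G$ satisfying Assumption 5, with $\mu_0=\frac12(\delta_0+\delta_3)$ and $\mu_1=\delta_1$. The structure with shock law $G*\delta_3$, $\nu_0=\frac12(\delta_{-3}+\delta_0)$ and $\nu_1=\delta_{-2}$ has the same $(F_0,F_1)$ and negative effects.

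*(d)* Let $F_0$ be standard Laplace and $F_1=F_0*\delta_{-h}$, where $e^{-2h}=1-\lambda$. One explanation has no errors and the constant effect $-h$.

For a second explanation, take $G=F_0*\delta_{-2h}$ and give every unit with $D=1$ the effect $h$. The density ratio of $F_0$ to $G$ is at least $1-\lambda$, so $K=\{F_0-(1-\lambda)G\}/\lambda$ is a probability law. Its distribution function lies strictly below that of $G$. Treat a fraction $\lambda$ of the recorded controls, chosen independently of $U$, and give them the effect $K^{-1}(G(U))-U>0$. Here $K$ and $G$ also denote distribution functions. This reproduces $(F_0,F_1)$ with positive effects. ∎

## Appendix B. Proofs of the Inference Results

### B.1. Proof of Theorem 4(i)

Let $\mathcal E$ be the event that $\rho(\mathbb F_d,F_d)\le\eta_d$ for $d=0,1$. The preimage of an interval under a quantile function is an interval, so $\mathbb P(\mathcal E)\ge1-\alpha$.

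For a probability measure $\nu$, the number $\sqrt{(P*\nu)(I)}$ is the $L^2(\nu)$ norm of $x\mapsto\sqrt{P(I-x)}$. The triangle inequality in $L^2(\nu)$ gives $\rho(P*\nu,Q*\nu)\le\rho(P,Q)$. On $\mathcal E$, this and (2.3) imply $(\mu_0,\mu_1)\in\mathcal C$. ∎

The same inequality shows that, on $\mathcal E$,

$$\rho(F_1*\nu_0,F_0*\nu_1)\le2\eta\qquad\text{for every }(\nu_0,\nu_1)\in\mathcal C. \tag{B.1}$$

We also need the size of $\eta$. Consider a class of sets with shatter coefficient $s(\cdot)$ and the empirical law $P_N$ of $N$ draws from $P$. The Vapnik–Chervonenkis relative deviation bounds (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1) state that each of $\sup(P-P_N)/\sqrt P$ and $\sup(P_N-P)/\sqrt{P_N}$ exceeds $x$ with probability at most $4s(2N)e^{-Nx^2/4}$. For intervals, $s(2N)\le4N^2$. Since $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max(a,b)}$, we obtain

$$\eta_d\le2\sqrt{\log(64n_d^2/\alpha)/n_d}. \tag{B.2}$$

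### B.2. Proof of Theorem 4(ii)

Constants in this proof depend only on $(w,B,\bar\lambda,\alpha)$. After translation and reflection, we may assume that $y_0=0$ and that effects are positive. Work on $\mathcal E$, and suppose that $\mathcal C$ contains a pair $(\nu_0,\nu_1)$ concentrated on $(-\infty,0]$. We show that

$$\|F_1-F_0\|_K\le C\{\lambda/L+\eta\,w(L)L^{-3/2}\}\qquad\text{for all }L\ge1. \tag{B.3}$$

Let $g$ be the density of $G$, so that $g\le B$. Put $\kappa=\mu_1*\mu_0^{-1}$ and $\kappa^\circ=\nu_1*\nu_0^{-1}$. Let $W$ be the distribution function of $\kappa-\kappa^\circ$, and let $V=g*W$.

By (B.1), the measure $F_1*\nu_0-F_0*\nu_1$ gives each interval $I$ a mass of absolute value at most $4\eta\min(1,B|I|)^{1/2}$. Its convolution with $\mu_0^{-1}*\nu_0^{-1}$ is $G*(\kappa-\kappa^\circ)$, whose distribution function is $V$. By (A.2),

$$|V(y)|\le C\eta,\qquad|V(y)-V(y')|\le C\eta|y-y'|^{1/2}. \tag{B.4}$$

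The measures $\kappa$ and $\kappa^\circ$ have mass one and are concentrated on opposite half-lines. So the distribution function of $\kappa-\delta_0$ is $W\mathbf 1_{[0,\infty)}$. Since $F_1-F_0=\mu_0*G*(\kappa-\delta_0)$,

$$\|F_1-F_0\|_K\le\sup_y\Big|\int h_yW\Big|,\qquad h_y(x)=g(y-x)\mathbf 1\{x\ge0\}. \tag{B.5}$$

Each $h_y$ has integral at most 1, supremum at most $B$, and total variation at most $2B$.

*Step 1: smoothed versions of $W$ are small.* Fix a Schwartz function $m$ with $\hat m$ supported in $[-1,1]$, and write $m_\ell(x)=\ell m(\ell x)$. We claim that, with a constant also depending on $m$,

$$\|W*m_\ell\|_\infty\le C\eta\,w(\ell)\ell^{-1/2},\qquad\ell\ge1. \tag{B.6}$$

Define $u$ by $\hat u(t)=\hat m(t/\ell)/\phi(t)$. This transform is supported in $[-\ell,\ell]$, where $|\hat u|\le Cw(t)$ and $|\hat u''|\le Cw(t)(1+|t|)^{-2}$. Hence $\|\hat u\|_2^2\le Cw(\ell)^2\ell$ and $\|\hat u''\|_2^2\le Cw(\ell)^2\ell^{-3}$. The second bound uses $\beta>3/2$ in the polynomial case.

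By Plancherel's theorem, $\int(1+\ell^4x^4)|u|^2\le Cw(\ell)^2\ell$. By the Cauchy–Schwarz inequality, $u$ is integrable and $\int|x|^{1/2}|u|\le Cw(\ell)\ell^{-1/2}$. Since $g*u=m_\ell$,

$$(W*m_\ell)(y)=V(y)\hat m(0)+\int\{V(y-x)-V(y)\}u(x)\,dx.$$

Now (B.6) follows from (B.4).

*Step 2: smoothing changes $W$ little.* Fix a Schwartz probability density $k$ that is positive on $[-1,1]$ and has $\hat k$ supported in $[-1,1]$. The normalized square of the transform of an even smooth bump on $[-\frac12,\frac12]$ is one such density.

Write $W=W^a+W^b$, where $W^a$ is the distribution function of $\mu_1-\nu_1$. By (A.2), $W^b$ is the distribution function of a measure of norm at most $C\lambda$. Also

$$-W^a=\int\mathbf 1_{[0,x)}\,\mu_1(dx)+\int\mathbf 1_{[x,0)}\,\nu_1(dx)\ge0.$$

Let $J=\int_{-1/L}^{1/L}|W^a|=\int\min(|x|,1/L)\,(\mu_1+\nu_1)(dx)$. Because $W^a$ has one sign, (B.6) gives

$$cLJ\le|(W^a*k_L)(0)|\le C\lambda+C\eta\,w(L)L^{-1/2}.$$

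For any shift $s$,

$$\|W^a-W^a(\cdot-s)\|_1\le2\int\min(|x|,|s|)\,(\mu_1+\nu_1)(dx)\le2(1+L|s|)J,$$

and $\|W^b-W^b(\cdot-s)\|_1\le C\lambda|s|$. Integrating against $k_L(s)$ gives

$$\|W-W*k_L\|_1\le C(J+\lambda/L)\le C\{\lambda/L+\eta\,w(L)L^{-3/2}\}. \tag{B.7}$$

*Step 3: summing over scales.* It suffices to prove (B.3) when $L$ is a power of two. The function $k-k_{1/2}$ has integral zero. It therefore equals $m'$ for a Schwartz function $m$ with $\hat m$ supported in $[-1,1]$, and $k_\ell-k_{\ell/2}=\ell^{-1}(m_\ell)'$. Integration by parts and (B.6) give

$$\Big|\int h_y\,\{W*(k_\ell-k_{\ell/2})\}\Big|\le2B\ell^{-1}\|W*m_\ell\|_\infty\le C\eta\,w(\ell)\ell^{-3/2}.$$

Also $|\int h_y\,(W*k)|\le C\eta$. The bounds for $\ell=2,4,\dots,L$ eventually grow at least geometrically, so their sum is at most a constant times the last one. Hence $|\int h_y\,(W*k_L)|\le C\eta\,w(L)L^{-3/2}$. With (B.5) and (B.7), this proves (B.3).

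*Step 4: choice of $L$.* Let $N=n/\log n$, so that $\eta\le CN^{-1/2}$ by (B.2). Take $L=L(N)$ in the polynomial case and $L=\max\{1,L(N)/\sqrt2\}$ in the other case. In both, $w(L)L^{-1/2}\le C(1+N\lambda^2)^{1/2}$. Then (B.3) gives $\|F_1-F_0\|_K\le C\,r(N)$.

If the distance exceeds this bound, then on $\mathcal E$ the set $\mathcal C$ contains the true pair and no pair of the opposite sign. ∎

### B.3. Proof of Theorem 4(iii)

Constants in this proof depend only on $w$. We construct two pairs of structures in $\mathcal M$. In each pair the effects have opposite signs, and the laws of the sample are within $1/4$ in total variation distance. The value of $\|F_1-F_0\|_K$ is at least $cn^{-1/2}$ in the first pair and at least $c\lambda/L(n)$ in the second.

This suffices. A rule that reports "positive" with probability at most $\alpha$ under the negative structure does so with probability at most $\alpha+1/4$ under the positive one. The larger of $n^{-1/2}$ and $\lambda/L(n)$ is at least $r(n)/2$.

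*The base shock.* In the two cases for $w$, define a law $Z$ and a function $\zeta$ by

$$\hat Z(t)=\tfrac12(1+t^2)^{-\beta/2}+\tfrac12(1+|t|)e^{-|t|},\qquad\zeta(t)=(1+|t|)^{-\beta},$$

$$\hat Z(t)=e^{-t^2/2}(1+|t|)e^{-|t|},\qquad\zeta(t)=e^{-t^2/2}.$$

Here $(1+|t|)e^{-|t|}$ is the transform of a density proportional to $(1+y^2)^{-2}$. The function $(1+t^2)^{-\beta/2}$ is the transform of a normal scale mixture with a bounded unimodal density. So $Z$ has a density of bounded variation that is at least $c(1+y^2)^{-2}$. Direct differentiation shows that $Z\in\mathcal G(w,C)$ and that $|\hat Z^{(j)}|\le C\zeta$ for $j\le2$.

If $P,Q$ have densities and finite variances, and the density of $Q$ is at least $c(1+y^2)^{-2}$, then Plancherel's theorem gives

$$\chi^2(P,Q)\le C\big\{\|\hat P-\hat Q\|_2^2+\|(\hat P-\hat Q)''\|_2^2\big\}. \tag{B.8}$$

The total variation distance between $P^{\otimes n}$ and $Q^{\otimes n}$ is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$. It is below $1/5$ when $n\chi^2$ is small enough. Below, $c_1$ is a small constant.

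*First pair.* Take $(Z,\delta_0,\delta_h)$ and $(Z,\delta_0,\delta_{-h})$ with $h=c_1n^{-1/2}$. The control laws agree. The transforms of the treated laws differ by $2i\sin(th)\hat Z(t)$. This function and its second derivative are bounded by $Ch(1+|t|)\zeta(t)$, which is square integrable. By (B.8), $n\chi^2\le Cc_1^2$. The density of $Z$ is bounded below near zero, so $\|F_1-F_0\|_K\ge ch$.

*Second pair.* Let $L=L(n)$ and $a=c_1\lambda$. Fix a real even Schwartz function $v$ with $v(0)=-1$ and $\hat v$ supported in $\{1\le|t|\le2\}$. Set $\omega=v''$, and let $b$ be a constant multiple of $(1+x^2)^{-3}$ with $b\ge|\omega|$. Subscripts $+$ and $-$ denote restrictions to the positive and negative half-lines. Then $\int\omega_\pm=0$ and $\int x\,\omega_+(x)\,dx=-1$.

For $f\ge0$, let $\Pi[f]$ be the compound Poisson law with Lévy density $aLf(Lx)$. Its transform is $\exp\{a(\hat f(t/L)-\hat f(0))\}$. Define

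$$
\begin{aligned}
\mu_0&=\Pi[b_+],&\mu_1&=\Pi[b_++\omega_+],&G&=Z*\nu_0,\\
\nu_0&=\Pi[b_-],&\nu_1&=\Pi[b_--\omega_-],&G^\circ&=Z*\mu_0.
\end{aligned}
$$

The first structure has positive effects and the second has negative effects. Each compound Poisson law has mass at least $1-Ca\ge1-\lambda$ at zero.

Integrating by parts $j$ times gives $|\hat b_\pm^{(j)}(s)|\le C(1+|s|)^{-j}$ for $j=1,2$. Since $L\ge1$, the $j$th derivatives of $1/\hat\mu_0$ and $1/\hat\nu_0$ are bounded by $C(1+|t|)^{-j}$ for $j\le2$. Convolution with a probability law does not increase the total variation of a density. Hence $G,G^\circ\in\mathcal G(w,B_0)$ for a constant $B_0$.

Both structures have the control law $F_0=Z*\Pi[b]$. Their treated laws satisfy

$$\hat F_1(t)=\hat F_0(t)e^{a\hat\omega_+(t/L)},\qquad\hat F_1^\circ(t)=\hat F_0(t)e^{-a\hat\omega_-(t/L)}.$$

So $\hat F_1-\hat F_1^\circ=\hat F_1^\circ\{e^{a\hat\omega(t/L)}-1\}$ vanishes for $|t|\le L$. Elsewhere, it and its first two derivatives are bounded by $Ca\zeta(t)$. Also $F_1^\circ\ge Z/4$ as measures. By (B.8),

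$$n\chi^2(F_1,F_1^\circ)\le Cna^2\int_{|t|\ge L}\zeta(t)^2dt\le\frac{Cna^2}{1+n\lambda^2}\le Cc_1^2.$$

It remains to bound $\|F_1-F_0\|_K$ from below. We have $\hat\omega_+(s)=-is+O(s^2)$, and $\hat F_0$ is real and at least $c$ on $[0,1]$. So for a constant $t_0\in(0,1]$,

$$\mathrm{Im}(\hat F_1-\hat F_0)(t)\le-c\,at/L,\qquad0\le t\le t_0.$$

Fix a smooth probability density $\xi$ with compact support in $(0,t_0)$. The function $\gamma(y)=\int\xi(t)\sin(ty)\,dt$ is a Schwartz function, and

$$c\,a/L\le\Big|\int\gamma\,d(F_1-F_0)\Big|\le\|\gamma'\|_1\,\|F_1-F_0\|_K.$$

The same bound holds for $F_1^\circ$, whose transform agrees with $\hat F_1$ on $[0,t_0]$.

Finally, shift $\mu_1$ to the right and $\nu_1$ to the left by a sufficiently small amount. Translation is continuous in $L^1$, so the required bounds persist. The resulting structures have no false positives. Thus the lower bound holds even if the recorded treated arm is known to be correct. ∎

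### B.4. Proof of Proposition 2

With $\alpha=1/n$, we have $\mathbb P(\mathcal E)\to1$, and $\eta\to0$ by (B.2). It suffices to show that every sequence of selected pairs arising on $\mathcal E$ converges weakly to $(\mu_0,\mu_1)$.

Let $\ell$ be the width of $\mu_0+\mu_1$. On $\mathcal E$ the true pair belongs to $\mathcal C$, so the selected pair has width at most $\ell+1/n$. Its support contains zero, so the sequence is tight. Any subsequential limit $(\nu_0,\nu_1)$ has width at most $\ell$ and satisfies $\nu_0(\{0\})\ge1-\lambda$. By (B.1), it also satisfies $F_1*\nu_0=F_0*\nu_1$. As in Section A.2, this gives (A.3).

Put $\sigma=\nu_0*\mu_0^{-1}$, so that $\nu_d=\sigma*\mu_d$. By regularity, $\hat\sigma=\hat\nu_0/\hat\mu_0=\hat\nu_1/\hat\mu_1$ extends to an entire function. We use three classical facts (Levin 1996; Hörmander 1990):

1. An entire quotient of two entire functions of exponential type has exponential type.
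2. A finite signed measure whose transform extends to an entire function of exponential type has compact support.
3. Widths add under convolution of nonzero compactly supported signed measures (Titchmarsh's theorem).

By the first two facts, $\sigma$ has compact support. By the third, the width of $\nu_0+\nu_1=\sigma*(\mu_0+\mu_1)$ equals $\ell$ plus the width of $\sigma$. So $\sigma$ has width zero. It has mass one, hence $\sigma=\delta_s$ for some $s$. Both $\mu_0$ and $\nu_0$ put more than half of their mass at zero, so $s=0$. Every subsequential limit therefore equals $(\mu_0,\mu_1)$. ∎
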